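# A short proof of the optimality conditions for a reaction-diffusion SIR model with ABC fractional derivatives, assuming uniqueness of the state

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sidi Ammi, Tahiri and Torres characterized optimal vaccination in a reaction-diffusion SIR model with an Atangana–Baleanu–Caputo (ABC) time derivative. We give a short proof of a corrected form of their theorem, for nonnegative solutions of the integrated state equation. We assume that the initial data are bounded away from zero and that the state is unique for all such data. Neither assumption is needed if the diffusion coefficients are equal and the recovery rate is at most one, as in their simulations. For other coefficients, uniqueness can fail. We also settle the printed statement for all parameters. If the control may be chosen at every time, including the final one, the strict constraints in that statement admit no optimal control, so it holds vacuously.

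## 1. Introduction

Fractional derivatives are a common way to put memory into an evolution equation. Atangana and Baleanu [3] replaced the singular Caputo kernel by a bounded Mittag-Leffler kernel. Diethelm, Garrappa, Giusti and Stynes [5] showed that the resulting operator vanishes at the initial time and behaves like an integral operator. Al-Refai and Baleanu [2] took its integrated form as a definition.

Optimal control with this kernel was studied by Djida, Mophou and Area [6] for linear diffusion, and by Sidi Ammi and Torres [13] for a thermistor problem. Lin and Yong [10] proved a maximum principle for singular Volterra equations. Vaccination in spatial epidemic models is treated in [9] with classical derivatives, in [15] with the Caputo–Fabrizio derivative, and in [1] with a fractional Laplacian.

The SIR model with ABC derivative was considered by Sidi Ammi, Tahiri and Torres [12]. Their main result, [12, Theorem 6.1], says that an optimal control has an adjoint state and is given by a projection formula. Their argument, the only one we know for this model, uses a linear theory based on eigenfunction expansions, weak limits of difference quotients and fractional integration by parts. Its last step is referred to the integer-order literature.

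Here we regard the state equation as a family of elliptic systems linked by a Volterra term. The nonlinearity is quadratic, so uniqueness of the state forces the linearized elliptic operators to be invertible. One Neumann series then solves both the linearized and the adjoint system, and their duality is Fubini's theorem. No result of [12] is used.

The printed theorem needs repair. Its two formulas for the control have opposite signs, and its adjoint system has no solution (Remarks 5.2 and 6.2). In the setting of Definition 3.1, we prove the following.

- **The printed statement**, with the strict constraints $u>0$ and $\sup u<1$, holds for all parameters, but only because no optimal control exists (Theorem 5.1).
- **The corrected statement**, which allows $0\le u\le1$, holds for initial data bounded away from zero if the model has the uniqueness property (U) of Section 4 (Theorem 6.1). No smallness of the data, the transmission rate or the horizon is imposed.
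- **Uniqueness** is announced in [12] and presupposed by its phrase "corresponding state". For equal diffusion coefficients and recovery rate at most one, we prove both (U) and the corrected statement, even for data that vanish on part of the domain (Proposition 7.1). For some other coefficients (U) is false (Proposition 7.2).

The corrected statement therefore falls short of covering all parameters: we do not know whether it survives when (U) fails. We also do not address the existence of an optimal control under the closed constraints.

Several ingredients are borrowed. Using the implicit function theorem to vary the state is standard [14], and the exponential weight in Lemma 2.2 is Bielecki's device. Identity (6) is the one behind the short proof of Wang's theorem on the quadratic Jacobian conjecture (see [4]), used here in the converse direction. The singular term created by a terminal cost is familiar from Volterra control problems [7, 10].

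Sections 2 and 3 contain the tools and the model. Section 4 inverts the linearization, Section 5 treats the strict constraints, and Section 6 derives the optimality conditions. Section 7 examines (U), and Section 8 concludes. The proof of the main theorem consists of Lemmas 2.2, 3.2 and 4.1 and Section 6.

## 2. Preliminary results

Fix $T>0$ and $\alpha\in(0,1)$. Let $E_\alpha$ be the Mittag-Leffler function, let $B(\alpha)=1-\alpha+\alpha/\Gamma(\alpha)$, and put
$$
\kappa=\frac{B(\alpha)}{1-\alpha}>1,\qquad \rho(t)=\kappa E_\alpha\Big(-\frac{\alpha}{1-\alpha}t^\alpha\Big),\qquad k=-\rho'.
$$
The function $s\mapsto E_\alpha(-s)$ is completely monotone on $[0,\infty)$ [11]. Hence $\rho$ is positive and decreasing, $k\ge0$, and $k\in L^1(0,T)$.

**Definition 2.1** (see [3, 12]). The forward and backward ABC derivatives of $g\in H^1(0,T)$ are
$$
{}^{abc}_{\ \ 0}D_t^\alpha g(t)=\int_0^t\rho(t-s)g'(s)\,ds,\qquad
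{}^{abc}_{\ \ T}D_t^\alpha g(t)=-\int_t^T\rho(s-t)g'(s)\,ds .
$$

Write $Kg(t)=\int_0^tk(t-s)g(s)\,ds$ and $K^\dagger g(t)=\int_t^Tk(s-t)g(s)\,ds$. Ordinary integration by parts gives
$$
{}^{abc}_{\ \ 0}D_t^\alpha g=\kappa g-Kg-\rho(t)g(0),\qquad
{}^{abc}_{\ \ T}D_t^\alpha g=\kappa g-K^\dagger g-\rho(T-t)g(T). \tag{1}
$$

Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with smooth boundary. Let $H=L^2(\Omega)^3$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. For $\lambda_1,\lambda_2,\lambda_3>0$, set
$$
V=\{w\in H^2(\Omega)^3:\partial_\nu w=0\},\qquad Aw=(\lambda_1\Delta w_1,\lambda_2\Delta w_2,\lambda_3\Delta w_3).
$$
Inequalities between vectors are componentwise, and $\Delta$ always carries Neumann conditions. We use two classical facts.

**(E1)** The operator $A$ is self-adjoint with domain $V$, the map $\kappa-A:V\to H$ is an isomorphism, and $V$ embeds compactly in $C(\overline\Omega)^3$. Consequently, $\kappa-A-F:V\to H$ is Fredholm of index zero for every bounded measurable matrix function $F$.

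**(E2)** For $m,\lambda>0$, the operator $(m-\lambda\Delta)^{-1}$ preserves order. It maps each nonzero nonnegative $L^2$ function to a function with positive minimum on $\overline\Omega$.

For $X=V$ or $H$, let $\mathcal B(X)$ be the Banach space of bounded Borel maps $[0,T]\to X$ with the supremum norm.

**Lemma 2.2.** *Let $N(t):V\to H$, $t\in[0,T]$, be a Borel family of isomorphisms, with $N(t)$ and $N(t)^{-1}$ uniformly bounded. Then*
$$
N-K:\mathcal B(V)\to\mathcal B(H)\qquad\text{and}\qquad N-K^\dagger:L^1(0,T;V)\to L^1(0,T;H)
$$
*are isomorphisms.*

*Proof.* Use the equivalent norms $\sup_t e^{-\sigma t}\|z(t)\|_V$ and $\int_0^Te^{\sigma t}\|z(t)\|_V\,dt$, respectively. Then $N^{-1}K$ and $N^{-1}K^\dagger$ have norm at most $C\int_0^Te^{-\sigma t}k(t)\,dt$, with $C$ independent of $\sigma$. This is less than $1$ for large $\sigma$, so the Neumann series converge. ∎

## 3. Model formulation

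Let $y=(S,I,R)$ be the densities of susceptible, infected and recovered individuals on $Q_T=[0,T]\times\Omega$, and let $u$ be the vaccination rate. The model of [12] is
$$
{}^{abc}_{\ \ 0}D_t^\alpha y=Ay+f(y,u),\qquad
f(y,u)=\begin{pmatrix}\mu(S+I+R)-\beta SI-dS-uS\\ \beta SI-(d+r)I\\ rI-dR+uS\end{pmatrix}, \tag{2}
$$
with initial datum $y^0=(S_0,I_0,R_0)$. The cost is
$$
J(y,u)=\|I\|_{L^2(Q_T)}^2+\|I(T)\|_{L^2(\Omega)}^2+\theta\|u\|_{L^2(Q_T)}^2 . \tag{3}
$$
Throughout, $\mu,\beta,d,r,\theta$ are positive constants, $y^0\in H$, $y^0\ge0$ and $I_0\not\equiv0$. We write $c=\kappa+d$.

The left side of (2) vanishes at $t=0$, so solutions of class $H^1$ in time exist only for exceptional data [5, Theorem 4.1]. As in [2], we therefore use (1), with $y^0$ in place of $y(0)$. With $\Phi(w,v)=\kappa w-Aw-f(w,v)$, the model becomes
$$
\Phi(y(t),u(t))=\rho(t)y^0+Ky(t)\qquad\text{for all }t\in[0,T]. \tag{4}
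$$
This is (2) whenever $y$ is $H^1$ in time and $y(0)=y^0$.

In (4), as in the series formula of [12, Theorem 4.2], the state responds instantly to the forcing. In particular, the term $I(T)$ in (3) depends on $u(T)$. We thus take controls to be Borel functions defined on all of $Q_T$, in one of the classes
$$
U_{ad}=\{u: u>0,\ \sup u<1\},\qquad \overline U=\{u:0\le u\le1\}.
$$
The first is the class printed in [12], although the proof of Theorem 5.1 there treats it as closed.

**Definition 3.1.** A pair $(y,u)\in\mathcal B(V)\times\overline U$ is *admissible* if $y\ge0$ and (4) holds. It is *optimal in* $U\subset\overline U$ if $u\in U$ and it minimizes $J$ among admissible pairs with control in $U$.

By (E1), a weak solution of (4) that is bounded on $Q_T$ belongs to $\mathcal B(V)$. So this definition asks for no extra spatial regularity.

**Lemma 3.2.** *If $(y,u)$ is admissible, then $y\ge\delta$ on $Q_T$ for some $\delta>0$, and $c>\mu$.*

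*Proof.* The right side of (4) is at least $\rho(T)y^0$. Hence
$$
(c+r-\lambda_2\Delta)I\ge\rho(T)I_0,\qquad (c+1+\beta\sup I-\lambda_1\Delta)S\ge\mu I,\qquad (c-\lambda_3\Delta)R\ge rI .
$$
Applying (E2) in this order gives the lower bounds. Adding the rows of (4) and integrating over $\Omega$ gives $(c-\mu)\int_\Omega(S+I+R)>0$. ∎

## 4. Uniqueness of solution and the linearized operator

At $t=0$, equation (4) reads $\Phi(y(0),u(0))=\kappa y^0$. We need uniqueness only for this elliptic problem.

**(U)** *For every Borel $v:\Omega\to[0,1]$ and every $g\in H$ bounded below by a positive constant, the equation $\Phi(w,v)=g$ has at most one nonnegative solution $w\in V$.*

Property (U) holds whenever the model has exactly one state for each positive datum and each control in $\overline U$. Indeed, take $y^0=g/\kappa$ and $u\equiv v$. The value $y(0)$ can then be replaced by any nonnegative solution $w$ without changing $Ky$.

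Along an admissible pair, define
$$
F=\partial_yf=\begin{pmatrix}\mu-\beta I-d-u&\mu-\beta S&\mu\\ \beta I&\beta S-d-r&0\\ u&r&-d\end{pmatrix},\qquad
G=\partial_uf=\begin{pmatrix}-S\\0\\S\end{pmatrix},\qquad D=\operatorname{diag}(0,1,0),
$$
and the operators from $V$ to $H$
$$
M(t)=\partial_w\Phi(y(t),u(t))=\kappa-A-F(t),\qquad M^\top(t)=\kappa-A-F(t)^\top. \tag{5}
$$
They are uniformly bounded and Borel in $t$, and $(M(t)z,p)=(z,M^\top(t)p)$ for $z,p\in V$. Since $f$ is quadratic,
$$
\Phi(w\pm\varepsilon z,v)=\Phi(w,v)\pm\varepsilon\,\partial_w\Phi(w,v)z+\varepsilon^2\beta z_1z_2\,(1,-1,0). \tag{6}
$$

**Lemma 4.1.** *Assume (U), and let $y^0$ be bounded below by a positive constant. Along each admissible pair, $M(t)$ and $M^\top(t)$ are invertible, with inverses bounded uniformly in $t\in[0,T]$.*

*Proof.* We claim that $\|z\|_V\le C\|M(t)z\|$ for all $t$ and $z$. If not, there are $t_n$ and $z_n$ with $\|z_n\|_V=1$ and $M(t_n)z_n\to0$. Along a subsequence, $y(t_n)\to w$ and $z_n\to z$ both weakly in $V$ and uniformly, and $u(t_n)\to v$ weakly in $L^2(\Omega)$, with $0\le v\le1$.

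Here $z\ne0$, since otherwise $(\kappa-A)z_n\to0$ in $H$, contrary to (E1). Passing to weak limits in $H$, we get
$$
w\ge\delta,\qquad \Phi(w,v)\ge\rho(T)y^0,\qquad \partial_w\Phi(w,v)z=0. \tag{7}
$$
For small $\varepsilon>0$, the functions $w+\varepsilon z$ and $w-\varepsilon z$ are distinct and positive. By (6), they have the same image under $\Phi(\cdot,v)$, and this image is bounded below by a positive constant. This contradicts (U) and proves the claim. Having index zero, $M(t)$ is invertible.

For $p\in V$ we now have $\|p\|^2=(M^{-1}p,M^\top p)\le C\|p\|\|M^\top p\|$. Since $(\kappa-A)p=M^\top p+F^\top p$, it follows that $\|p\|_V\le C'\|M^\top p\|$. The index of $M^\top(t)$ is also zero, so it is invertible. ∎

## 5. Nonexistence of an optimal control under strict constraints

This section does not use (U), and Section 6 does not depend on it. We apply the Lagrange multiplier rule in the following form [8, §1.1]. Let $X,Y$ be Banach spaces, and let $j:X\to\mathbb R$ and $\Psi:X\to Y$ be $C^1$. Suppose that $x$ is a local minimizer of $j$ on $\{\Psi=0\}$ and that $\Psi'(x)$ has closed range. Then $\Psi'(x)^*q=\ell j'(x)$ for some nonzero $(\ell,q)\in\mathbb R\times Y^*$.

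**Theorem 5.1.** *For all parameters and data as in Section 3, no admissible pair is optimal in $U_{ad}$.*

*Proof.* Suppose that $(y,u)$ is optimal, and put $v=u(T)$. Changing the pair only at $t=T$ affects neither $Ky$ nor the two integrals over $Q_T$ in $J$. Moreover, $y(T)\ge\delta$, and $(1+\eta)v$ satisfies the strict constraints when $\|\eta\|_\infty$ is small. Thus $(y(T),0)$ locally minimizes $\frac12\|Dw\|^2$ among the $(w,\eta)\in V\times L^\infty(\Omega)$ satisfying
$$
\Phi(w,(1+\eta)v)=\Phi(y(T),v).
$$
The derivative of this constraint has closed range, because that range contains the range of the Fredholm operator $M(T)$. The multiplier rule and the self-adjointness of $A$ give a nonzero $(\ell,q)\in\mathbb R\times V$ with
$$
M^\top(T)q=\ell Dy(T),\qquad vS(T)(q_3-q_1)=0 .
$$
The second equation gives $q_1=q_3$. The third row of the first then reads $(c-\mu-\lambda_3\Delta)q_3=0$, so $q_1=q_3=0$ by Lemma 3.2. The first row becomes $\beta I(T)q_2=0$, so $q=0$. Finally $\ell I(T)=0$, so $\ell=0$, a contradiction. ∎

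**Remark 5.2.** Theorem 6.1 of [12] asserts that an optimal $u^*\in U_{ad}$ equals the projection onto $[0,1]$ of both $-G^\top p/\theta$ and $-S(p_1-p_3)/\theta$. These numbers are opposite, so one of the projections is $0$, whereas $u^*>0$. The printed statement is therefore equivalent to the nonexistence of an optimal control in $U_{ad}$. In the setting of Definition 3.1, Theorem 5.1 proves it, and shows that the existence claim of [12, Theorem 5.1] fails for $U_{ad}$.

## 6. Necessary optimality conditions

Assume the hypotheses of Lemma 4.1. Fix an admissible pair $(y^*,u^*)$, and evaluate $F$, $G$ and $M$ along it. Let $h$ be a bounded Borel function on $Q_T$ with $h(T)=0$. The map
$$
\mathcal B(V)\times\mathbb R\to\mathcal B(H),\qquad (y,\varepsilon)\mapsto\Phi(y,u^*+\varepsilon h)-Ky-\rho y^0,
$$
is a continuous polynomial that vanishes at $(y^*,0)$. Its derivative in $y$ there is $M-K$, which is an isomorphism by Lemmas 2.2 and 4.1.

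The implicit function theorem gives a smooth curve $y_\varepsilon\in\mathcal B(V)$ through $y^*$ that solves (4) with control $u^*+\varepsilon h$. By Lemma 3.2, $y_\varepsilon>0$ for small $\varepsilon$. The derivative $z$ of this curve at $\varepsilon=0$ satisfies
$$
Mz-Kz=Gh\qquad\text{for all }t\in[0,T]. \tag{8}
$$

We define the *adjoint system* by
$$
\begin{aligned}
(\kappa-K^\dagger)p-Ap-F^\top p&=Dy^*+k(T-t)\,q\qquad\text{for a.e. }t\in(0,T),\\
\kappa q-Aq-F(T)^\top q&=Dy^*(T).
\end{aligned} \tag{9}
$$
By Lemma 4.1, the second line has a unique solution $q\in V$. By Lemma 2.2, the first line then has a unique solution $p\in L^1(0,T;V)$.

Since $h(T)=0$, equation (8) at $t=T$ gives
$$
(Dy^*(T),z(T))=(q,M(T)z(T))=\int_0^Tk(T-t)\,(q,z(t))\,dt .
$$
Add $\int_0^T(Dy^*,z)\,dt$ to both sides. Then use (9), Fubini's theorem ($k$ and $p$ are integrable and $z$ is bounded), and (8):
$$
(Dy^*(T),z(T))+\int_0^T(Dy^*,z)\,dt=\int_0^T(M^\top p-K^\dagger p,z)\,dt=\int_0^T(p,Mz-Kz)\,dt=\int_0^T(p,Gh)\,dt .
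$$
Consequently,
$$
\frac12\,\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}J(y_\varepsilon,u^*+\varepsilon h)=\int_{Q_T}\big(\theta u^*+G^\top p\big)h\,dx\,dt . \tag{10}
$$

**Theorem 6.1.** *Assume (U), and let $y^0$ be bounded below by a positive constant. Let $(y^*,u^*)$ be optimal in $\overline U$. Then the adjoint system (9) has a unique solution $(p,q)\in L^1(0,T;V)\times V$, and almost everywhere in $Q_T$,*
$$
u^*=\min\Big(1,\max\Big(0,-\frac1\theta G^\top p\Big)\Big)=\min\Big(1,\max\Big(0,\frac{S^*}{\theta}(p_1-p_3)\Big)\Big). \tag{11}
$$
*The same holds if the pair is only optimal among the controls in $\overline U$, or in $U_{ad}$, that have a prescribed value at $t=T$.*

*Proof.* We have already solved (9). Let $\zeta=-G^\top p/\theta$, and let $v$ be its pointwise projection onto $[0,1]$. Take $h=v-u^*$ for $t<T$, and $h(T)=0$.

For $0\le\varepsilon<1$, the control $u^*+\varepsilon h$ lies in the same class as $u^*$ and has the same final value. Hence (10) is nonnegative. The projection satisfies $(v-\zeta)(v-u^*)\le0$, so
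$$
0\le\int_{Q_T}(u^*-\zeta)(v-u^*)\le-\int_{Q_T}(v-u^*)^2 .
$$
Thus $u^*=v$ almost everywhere. ∎

**Remark 6.2.** By (1), $\kappa-K^\dagger$ is the backward ABC derivative without its boundary term. System (9) replaces the adjoint system printed in [12],
$$
-{}^{abc}_{\ \ T}D_t^\alpha p-Ap-Fp=Dy^*,\qquad p(T)=Dy^*(T).
$$
A change is necessary, because this system has no solution $p\in H^1(0,T;H)$ along any admissible pair. Indeed, $p_1$, $p_3$ and ${}^{abc}_{\ \ T}D_t^\alpha p_3$ would tend to $0$ in $L^2(\Omega)$ as $t\to T$. The third row would then give $rI^*(T)=0$ in the sense of distributions, contrary to Lemma 3.2.

## 7. Examples

### 7.1. Equal diffusion coefficients

The simulations in [12] use $\lambda_1=\lambda_2=\lambda_3=0.6$, $r=0.04$, and data that vanish on part of $\Omega$. Since $c>1$, the next result covers them for every $\alpha\in(0,1)$.

**Proposition 7.1.** *Let $\lambda_1=\lambda_2=\lambda_3=\lambda$ and $r\le c$. Then (U) holds. Moreover, the conclusions of Lemma 4.1 and Theorem 6.1 hold for every $y^0\in H$ with $y^0\ge0$ and $I_0\not\equiv0$.*

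*Proof.* It suffices to show that $z=0$ in two situations:

- $z=w-\tilde w$, where $w$ and $\tilde w$ are two solutions as in (U);
- $z$ and $w$ satisfy (7), in which case we put $\tilde w=w$.

The second is enough for the last assertion, because the hypotheses of Lemma 4.1 served only to exclude (7) with $z\ne0$.

Write $w=(S,I,R)$ and $\tilde I=\tilde w_2$. In both situations $\Phi(w,v)\ge0$ and $\Phi(\tilde w,v)\ge0$. As in Lemma 3.2, $I$ and $\tilde I$ have positive minima and $c>\mu$. Adding the three equations for $z$ gives $(c-\mu-\lambda\Delta)(z_1+z_2+z_3)=0$, so $z_1=-z_2-z_3$. With $L=c+r-\beta S-\lambda\Delta$, the last two equations become
$$
Lz_2=-\beta\tilde I(z_2+z_3),\qquad (c-\lambda\Delta)z_3=rz_2-v(z_2+z_3). \tag{12}
$$
Since $LI\ge0$, Picone's identity gives
$$
\int_\Omega z_2Lz_2=\lambda\int_\Omega I^2\Big|\nabla\frac{z_2}{I}\Big|^2+\int_\Omega\frac{LI}{I}z_2^2\ge0 .
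$$
Put $X=\int\tilde Iz_2^2$ and $Y=\int\tilde Iz_3^2$. The first equation in (12) now yields $\int\tilde Iz_2z_3\le-X$. By the Cauchy–Schwarz inequality, $X\le Y$.

Multiply the second equation in (12) by $\tilde Iz_3$ and integrate. Since $\lambda\Delta\tilde I\le(c+r)\tilde I$, the left side is
$$
cY+\lambda\int_\Omega\tilde I|\nabla z_3|^2-\frac\lambda2\int_\Omega z_3^2\,\Delta\tilde I\ \ge\ \frac{c-r}2Y\ \ge\ \frac{c-r}2X .
$$
Since $-vz_3(z_2+z_3)\le z_2^2/4$, the right side is at most $(\frac14-r)X$. Therefore $(c+r-\frac12)X\le0$, and $z_2=0$. Then (12) gives $z_3=0$, and so $z=0$. ∎

### 7.2. Failure of uniqueness

**Proposition 7.2.** *For any $\Omega,\alpha,\beta,\mu,d,r$ as above with $\mu<c$, there are $\lambda_1,\lambda_2,\lambda_3>0$ for which (U) fails.*

*Proof.* By (6), it suffices to find smooth $w,z\in V$ with $z\neq0$ and $\partial_w\Phi(w,0)z=0$, such that $w$ and $\Phi(w,0)$ are positive on $\overline\Omega$. Put $a=c-\mu$. For smooth $\phi$ with $\partial_\nu\phi=0$, set
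$$
z_2=\phi,\qquad z_3=r(c-\lambda_3\Delta)^{-1}\phi,\qquad z_1=P_{\lambda_2}\phi:=(a-\lambda_1\Delta)^{-1}\big[\mu z_3-(a+r-\lambda_2\Delta)\phi\big].
$$
For every $w$, the third row of $\partial_w\Phi(w,0)z$ then vanishes, and so does the sum of the first two rows.

*Choice of $\phi$.* Let $\psi$ be a Neumann eigenfunction with $-\Delta\psi=\xi\psi$, $\xi>0$ and $\min\psi=-1$. Then
$$
P_0(1+\psi)=-\Big(1+\frac rc\Big)-m\psi,\qquad m=\frac{a+r-\mu r/(c+\lambda_3\xi)}{a+\lambda_1\xi}.
$$
As $\lambda_1\to0$ and $\lambda_3\to\infty$, we have $m\to1+r/a$. Fix $\lambda_1$ and $\lambda_3$ with $m>1+r/c$. Then $P_0(1+\psi)$ has a positive lower bound on a disc $\Omega'\subset\Omega$ near a minimum point of $\psi$.

Take $0\le\chi_n\in C_c^\infty(\Omega')$ with $\|\chi_n\|_{L^{3/2}}\to0$ and $\|\chi_n\|_{L^2}\to\infty$. Put $\phi_n=1+\psi+\chi_n+1/n>0$. By elliptic regularity, $P_0$ is bounded from $L^{3/2}$ to $W^{2,3/2}\subset C(\overline\Omega)$. Hence $P_0\phi_n\to P_0(1+\psi)$ uniformly, and $\int\phi_n^2P_0\phi_n\to+\infty$. Fix $\phi=\phi_n$ for which this integral is positive.

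*Choice of $w$.* Put $\bar S=(c+r-\lambda_2\Delta\phi/\phi)/\beta$. It satisfies the Neumann condition because $\phi$ and $\Delta\phi$ do. Fix $\lambda_2>0$ so small that $\bar S$ and $(a-\lambda_1\Delta)\bar S$ are positive on $\overline\Omega$ and
$$
b:=\beta\int_\Omega\phi^2z_1\Big/\int_\Omega\phi>0 .
$$
The self-adjoint operator $L=c+r-\beta\bar S-\lambda_2\Delta$ annihilates the positive function $\phi$, which therefore spans its kernel. Since $b-\beta\phi z_1$ is orthogonal to $\phi$, the equation $L\omega=b-\beta\phi z_1$ has a smooth Neumann solution. For $s>0$, define $w=(S,I,R)$ by
$$
I=s\phi+s^2\omega,\qquad S=\bar S-Iz_1/\phi,\qquad R=\sqrt s .
$$
The second row of $\partial_w\Phi(w,0)z$ equals $L\phi=0$, so all three rows vanish. Finally, uniformly on $\overline\Omega$,
$$
\Phi(w,0)=\big((a-\lambda_1\Delta)\bar S+O(\sqrt s),\ \ bs^2+O(s^3),\ \ c\sqrt s+O(s)\big).
$$
Thus $w$ and $\Phi(w,0)$ are positive for small $s$. ∎

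## 8. Conclusion

Once the ABC derivative is written as a multiple of the identity minus a Volterra operator, the optimality conditions follow from elliptic theory, a Neumann series and Fubini's theorem. We obtained them, with a corrected adjoint system and sign, under (U) for data bounded away from zero. For equal diffusion coefficients and $r\le\kappa+d$, both assumptions can be dropped. We leave open whether optimal pairs exist in $\overline U$, and whether they satisfy (11) outside these two cases.
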